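\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\cF}{{\cal F}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cL}{{\cal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\Open}{\textsc{Open}}
\newcommand{\Close}{\textsc{Close}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A $(5/2+\eps)$-Approximation for\\Euclidean k-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Euclidean $k$-Means asks for $k$ centers that minimize the total squared distance from $n$ given points to their nearest centers. When both $k$ and the dimension are part of the input, the best approximation ratio in the literature is $11/3+\eps$ [Byrka et al.\ 2026].

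We give a randomized polynomial-time $(5/2+\eps)$-approximation for every constant $\eps>0$. Its main step rounds the standard LP, over any finite set of candidate centers in Euclidean space, to a solution with $k+O_\eps(1)$ centers and cost at most $5/2+\eps$ times the LP value.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of Euclidean $k$-Means consists of a set $\cD$ of $n$ points (\emph{demands}) in $\mathbb{R}^\ell$ and an integer $k\in[1,n]$. A solution is a set $O\subset\mathbb{R}^\ell$ of at most $k$ \emph{centers}. Its cost is $\sum_{j\in\cD}c(j,O)$, where $c(j,i)=|j-i|^2$ and $c(j,O)=\min_{i\in O}c(j,i)$. We write $OPT_k$ for the minimum cost.

The problem is APX-hard \cite{ACKS15}, and a long line of work has lowered its approximation ratio. Local search gives $9+\eps$ \cite{KMNPSW04}. The primal-dual method gives $6.357$ \cite{ANSW20}. This was refined to $6.12903$ by Grandoni, Ostrovsky, Rabani, Schulman and Venkat \cite{GORSV22}, and then to $5.912$ \cite{CEMN22}. Greedy algorithms analyzed by dual fitting achieve $5.83$ \cite{CCG25}, $4+\eps$ \cite{CCG26} and $3+\ln2+\eps$ \cite{ACC26}. Byrka et al.\ \cite{BGH26a} introduced an iterative randomized rounding of the standard LP. Together with the preprocessing of \cite{BGH26b} it gives $11/3+\eps$, the best ratio that we know of in the literature. Our main result is the following.

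\begin{theorem}\label{thr:main}
For every constant $\eps>0$ there is a randomized polynomial-time algorithm for Euclidean $k$-Means that, with high probability, returns at most $k$ centers of cost at most $(5/2+\eps)\,OPT_k$.
\end{theorem}

It follows from a statement about the standard relaxation $LP_{\text{k-Means}}$, which is recalled below.

\begin{theorem}\label{thr:pseudo}
For every constant $\eps>0$ there are a constant $c_\eps$ and a randomized polynomial-time algorithm with the following guarantee. Given $\cD$, $k$ and a finite set $\cF\subset\mathbb{R}^\ell$, with high probability it returns at most $k+c_\eps$ centers from $\cF$ whose cost is at most $5/2+\eps$ times the value of $LP_{\text{k-Means}}$.
\end{theorem}

Unlike the algorithm of \cite{GORSV22}, ours is randomized. Also, we compare with the LP only when $c_\eps$ extra centers are allowed, so we do not bound the integrality gap for exactly $k$ centers.

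We work in the framework of \cite{BGH26a,BGH26b}: a random fractional center is opened, some others are deleted, and each demand keeps a potential made of its surviving fractional cost and a backup cost. Our control of the number of centers (splitting large operations, biased sampling, an exponential supermartingale) is adapted from \cite{BGH26b}. Continuing to track a demand's cheaper centers after one of its own centers opens is an idea used for $k$-Median in \cite{OAI26,BGH26b}. The improvement comes from two ingredients.
\begin{itemize}
\item We choose the deletion probabilities from the overlaps of the fractional clusters, and not from distances. The extra cost of the demands that lose a center is then summed over the cluster before it is bounded, and much of the loss from the triangle inequality cancels.
\item We add to the potential a term measuring the pairwise squared distances between a demand's surviving centers. This term is released quickly if these centers are deleted one at a time. If they are deleted together, Euclidean geometry limits the cost. (For $k$-Median, \cite{BGH26b} \emph{subtracts} from the potential a term measuring the spread of the connection distances.)
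\end{itemize}

\subsection{Preliminaries}

For a finite set $\cF$ of candidate centers, $LP_{\text{k-Means}}$ is
$$
\min\Big\{\sum_{i\in\cF,j\in\cD}x_{ij}\,c(j,i)\;:\;\sum_{i\in\cF}x_{ij}=1\ \ \forall j,\quad 0\le x_{ij}\le y_i\ \ \forall i,j,\quad \sum_{i\in\cF}y_i\le k\Big\}.
$$
One can compute a set $\cF$ of polynomial size that contains a solution of cost at most $(1+\eps)OPT_k$ \cite{DKKR03}. For this $\cF$ the LP value is at most $(1+\eps)OPT_k$. We assume $\eps\le1$ and write $z^+=\max\{z,0\}$.

We use three known results. The first is the preprocessing of \cite{BGH26b}, which holds for every constant power of the distances. We state it for squared distances, in a weak form that follows from the original by Markov's inequality and repetition.

\begin{theorem}[{\cite[Theorem 3.1]{BGH26b}}]\label{thr:grid}
For every constant $\eps>0$ there are integer constants $N,c_0$ such that, in polynomial time and with high probability, one can compute a solution of $LP_{\text{k-Means}}$ with budget $k+c_0$ in place of $k$, in which every $y_i$ is a multiple of $1/N$, and whose cost is at most $1+\eps$ times the LP value for budget $k$.
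\end{theorem}

\begin{theorem}[\cite{ABS10}]\label{thr:stable}
For all constants $\alpha,\eps>0$ there is a randomized polynomial-time algorithm that, with high probability, finds a $(1+\eps)$-approximate solution of any Euclidean $k$-Means instance with $OPT_{k-1}>(1+\alpha)OPT_k$.
\end{theorem}

The third is \emph{dependent rounding} \cite{S01}. Given numbers $q_i\in[0,1]$, one can efficiently sample a set $X$ such that $\Pr[i\in X]=q_i$, $\Pr[i,i'\in X]\le q_iq_{i'}$ for $i\ne i'$, and $|X|$ is $\sum_iq_i$ rounded up or down.

\section{An Improved Approximation for Euclidean $k$-Means}

Section \ref{sec:alg} describes the rounding algorithm, and Section \ref{sec:old} explains how its potential differs from the earlier one. Section \ref{sec:drift} bounds the expected change of the potential, using an inequality proved in Section \ref{sec:ineq}. Sections \ref{sec:pseudo} and \ref{sec:kMeans} deduce Theorems \ref{thr:pseudo} and \ref{thr:main}.

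\subsection{An Iterative Rounding Algorithm}
\label{sec:alg}

Apply Theorem \ref{thr:grid}, let $g=1/N$, and replace each center $i$ by $Ny_i$ \emph{copies} of mass $g$. We identify copies with their locations in formulas. Let $L_0\le N(k+c_0)$ be the number of copies. The parameters are
$$
\beta=\frac{\eps}{112N},\qquad \Lambda_0=2+\frac2\beta,\qquad \Lambda=2N\Lambda_0,
$$
and an inverse polynomial $\gamma\le\min\{\beta/(4n^2),\ \eps/(16nNL_0)\}$ with $1/\gamma$ an integer.

\paragraph{The state.} The algorithm maintains a set $\cL$ of live copies and a multiset $O$ of open centers. Each demand $j$ is \emph{active} or \emph{passive}, and has a list $S_j\subseteq\cL$ and a \emph{backup cost} $b_j\geq 0$. Initially all copies are live, $O=\emptyset$, every demand is active, $S_j$ consists of the $N$ copies nearest to $j$, and $b_j=0$. Deleting a copy removes it from $\cL$ and from all lists. Define
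$$
s_j=g|S_j|,\qquad \delta_j=1-s_j,\qquad A_j=g\sum_{i\in S_j}c(j,i),\qquad Q_j=\frac{g^2}{2}\sum_{i,h\in S_j}|i-h|^2 .
$$
An active demand with $\delta_j=0$ is \emph{intact}. For an intact demand $b_j=0$ is only a placeholder. For the others, $b_j$ is meant to be an upper bound on $c(j,O)$. The \emph{potential} is $\Phi=\sum_j\Phi_j$, where
\begin{equation}\label{eq:potential}
\Phi_j=\begin{cases}\frac74A_j+\frac34Q_j+\delta_jb_j&\text{if $j$ is active,}\\[2pt]
b_j-\frac g2\sum_{i\in S_j}(b_j-c(j,i))^+&\text{if $j$ is passive.}\end{cases}
\end{equation}
We also let $A=\sum_jA_j$, $Z=\sum_js_jb_j$ and $K=|O|+g|\cL|$.

For any set $X$ of at most $N$ copies and any point $z$, the centroid identity gives
\begin{equation}\label{eq:centroid}
Q(X):=\frac{g^2}{2}\sum_{i,h\in X}|i-h|^2\le g\sum_{i\in X}|i-z|^2 .
\end{equation}
In particular $Q_j\le A_j$, so initially $\Phi\le\frac52A$.

\paragraph{Deletion probabilities.} Fix $i\in\cL$. Let $C_i$ be the set of active demands $j$ with $i\in S_j$, and for $h\in\cL$ let $T_{hi}=\{j\in C_i:h\in S_j\}$. Given weights $w_{ij}\in(0,1]$ for $j\in C_i$, set
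$$
p_{hi}=\frac{|T_{hi}|}{|T_{hi}|+\sum_{j\in C_i\setminus T_{hi}}w_{ij}},\qquad e_{hi}=1-p_{hi},\qquad P_i=g\sum_{h\in\cL}p_{hi}.
$$
If $C_i=\emptyset$, set $p_{ii}=1$ and $p_{hi}=0$ for $h\neq i$. In all cases $p_{ii}=1$ and
\begin{equation}\label{eq:row}
p_{hi}\sum_{j\in C_i\setminus T_{hi}}w_{ij}=e_{hi}\,|T_{hi}|.
\end{equation}
For $j\in C_i$ define
$$
E_{ij}=g\sum_{h\in S_j}e_{hi},\qquad o_{ij}=g\sum_{h\notin S_j}p_{hi}=P_i-s_j+E_{ij},\qquad \rho_{ij}=w_{ij}o_{ij}-E_{ij}.
$$

\begin{lemma}\label{lem:weights}
In polynomial time one can find weights such that $P_i\le1$, $\sum_{j\in C_i}\rho_{ij}=0$, and for all $j\in C_i$:
\begin{enumerate}
\item[(a)] $(1-w_{ij})E_{ij}\le w_{ij}\delta_j$;
\item[(b)] $|\rho_{ij}|\le n\gamma$;
\item[(c)] if $j$ is intact, then $w_{ij}=1$ and $1-P_i\le n\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $C_i\ne\emptyset$. Start with all weights equal to $1$, so that (a) holds. As long as possible, decrease the weight of some non-intact $j$ by $\gamma$, provided that it stays at least $\gamma$ and that (a) still holds for $j$. The value $E_{ij}$ does not depend on $w_{ij}$, and the other values $E_{ij'}$ can only decrease. Hence (a) is preserved for all demands.

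After at most $n/\gamma$ steps the process stops. Then every slack $\xi_j=w_{ij}(\delta_j+E_{ij})-E_{ij}$ lies in $[0,\gamma]$, because $\delta_j+E_{ij}\le1$. We have $\rho_{ij}=\xi_j-w_{ij}(1-P_i)$, and summing \eqref{eq:row} over $h$ gives $\sum_j\rho_{ij}=0$. Thus $(1-P_i)\sum_jw_{ij}=\sum_j\xi_j\in[0,n\gamma]$, and all claims follow.
\end{proof}

\paragraph{Events.} In each iteration we recompute the probabilities. Let $\mu_h=g\sum_{i\in\cL}p_{hi}$. A live copy $h$ is \emph{heavy} if $\mu_h>\Lambda$, and \emph{light} otherwise. Let $\theta_h=\Lambda_0/\mu_h<g/2$ if $h$ is heavy, and $\theta_h=1$ if $h$ is light. There are two kinds of events.
\begin{itemize}
\item $\Close(i)$ has rate $1-P_i$. It deletes $i$.
\item $\Open(h)$ has rate $g/\theta_h$. It adds $h$ to $O$ and deletes a set $X$ sampled by dependent rounding, with marginal $1$ for $h$ and marginal $\theta_hp_{hi}$ for each $i\ne h$.
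\end{itemize}
In $\Open(h)$, each active demand with $h\in S_j$ turns passive and sets $b_j=c(j,h)$. There is one exception: the demand stays active if $h$ is heavy and this switch, made before any deletion, would increase $\Phi_j$. Among the demands that do not switch, an intact one sets $b_j=c(j,h)$ if it loses a copy, and a non-intact one replaces $b_j$ by $\min\{b_j,c(j,h)\}$.

The algorithm picks an event with probability proportional to its rate and samples its outcome. If this outcome does not decrease $K$, it is rejected with probability $\beta/(1+\beta)$ and the choice is repeated. Equivalently, the rates of the outcomes that decrease $K$ are multiplied by $1+\beta$. Every iteration deletes a copy, so after at most $L_0$ iterations $\cL=\emptyset$, and the algorithm returns $O$.

A run \emph{fails} if some event $\Close(i)$ deletes a copy from the list of an intact demand. If the run does not fail, then $c(j,O)\le b_j$ holds for every non-intact demand throughout, and the final cost is at most the final value of $\Phi$.

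For a function $F$ of the state, let $\dr F$ be the sum over all events of the rate times the expected change of $F$. Let $\dr^\beta F$ be the same sum with the biased rates. If $\dr^\beta F\le0$ in every state, then $F$ is a supermartingale.

\subsection{The Potential in \cite{BGH26a}}
\label{sec:old}

The analysis in \cite{BGH26a} uses the potential $\alpha A_j+\delta_jb_j$, with $\alpha=11/3$ in the Euclidean case. The following example, which is not needed for the proof, shows why we add $Q_j$.

Put copies of mass $1/2$ at the even integers and demands at the odd integers. Adjacent copies have $p_{hi}=1/2$. At rate $1$, a demand $j$ sees one of its own copies open, and it pays $1$. At rate $1/2$, it loses one copy and gets a backup of cost $9$. The potential $\alpha A_j+\delta_jb_j$ therefore changes at rate $(1-\alpha)+(9-\alpha)/4$, which is positive for $\alpha<13/5$. In both situations, however, $Q_j$ drops from $1$ to $0$. With the potential \eqref{eq:potential} the rate of change is $-1/16$.

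\subsection{A Refined Analysis}
\label{sec:drift}

The analysis, though not the algorithm, uses the functions
$$
\psi(r)=\begin{cases}r/2&0\le r\le0.435,\\ 1.5r-0.435&0.435\le r\le0.82,\\ 0.795&0.82\le r\le1,\end{cases}
\qquad R(\psi)=1.0675+2.62\,(0.8425-\psi)^2 .
$$

\begin{lemma}\label{lem:ineq}
Let $e,w\in[0,1]$, $\psi=\psi(\sqrt e)$, $\varphi=e+w(\sqrt e-e)$ and $\tau=w+(1-w)e$. For vectors $x,u,m,v$ define
\begin{align*}
H={}&eR(\psi)|u|^2+\big(2\psi w(1-e)-\varphi\big)\ip xu-e\big(\tfrac12|u|^2-\ip xu\big)^+\\
&+(\tfrac32-2\psi)\tau\ip mu-\tfrac32\big(w^2+(1-w)e\big)|m|^2-\tfrac32w\ip mv-(\varphi-\tfrac78)\ip vu-\tfrac34|v|^2 .
\end{align*}
Then $H\le\frac7{12}|u|^2$.
\end{lemma}

The proof is in Section \ref{sec:ineq}. The rest of this section proves the main lemma.

\begin{lemma}\label{lem:drift}
In every state, $\dr\Phi\le4n^2\gamma(A+Z)$.
\end{lemma}

\paragraph{Passive demands.} For a passive $j$, the potential $\Phi_j$ increases with $b_j$ at slope at least $1/2$. Each $h\in S_j$ opens at rate at least $g$. The resulting update of $b_j$ lowers $\Phi_j$ by at least $\frac12(b_j-c(j,h))^+$, and after this update the deletion of $h$ costs nothing. The other events delete $h$ at total rate at most $1$, and each such deletion costs at most $\frac g2(b_j-c(j,h))^+$. Hence $\dr\Phi_j\le0$.

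The same bound is trivial for an active demand with an empty list. From now on $j$ ranges over the active demands with $S_j\neq\emptyset$.

\paragraph{One active demand.} Fix $j$. Drop the subscript $j$ from $S,s,\delta,b$, and write $c_i=c(j,i)$ and $\omega_{ij}=g\sum_{h\in S}|h-i|^2$. Note that $g\sum_{i\in S}\omega_{ij}=2Q_j$.

\emph{Case A: $\Open(h)$ with $h\in S$.} We claim that this event contributes at most
\begin{equation}\label{eq:inside}
g\Big(c_h-\Phi_j-\frac g2\sum_{i\in S}e_{hi}(c_h-c_i)^+\Big)
\end{equation}
to $\dr\Phi_j$. For light $h$ this is exact. For heavy $h$, let $\Delta=c_h-\Phi_j-\frac g2\sum_{i\in S}(c_h-c_i)^+$. Then \eqref{eq:inside} equals $g\Delta+\frac{g^2}2\sum_{i\in S}p_{hi}(c_h-c_i)^+$.

If $\Delta\le0$, then $j$ turns passive, and the contribution is this expression with $g\Delta$ replaced by $g\Delta/\theta_h\le g\Delta$. If $\Delta>0$, then \eqref{eq:inside} is positive and $j$ stays active. Its new backup cost is at most $c_h$, so $\Phi_j$ changes by at most
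\begin{equation}\label{eq:stay}
-\tfrac34gc_h+g\,|(X\cap S)\setminus\{h\}|\,c_h .
\end{equation}
The expectation of \eqref{eq:stay} is at most $(\theta_h-\frac34g)c_h\le0$. This proves the claim.

\emph{Case B: $\Open(h)$ with $h\notin S$, or a $\Close$ event.} Let $Y$ be the set of copies deleted from $S$, and let $b'$ be the new backup cost. Either $b'\le b$ or $\delta=0$. Hence $\Phi_j$ changes by at most
\begin{equation}\label{eq:outside}
g\sum_{i\in Y}\big(b'-\tfrac74c_i-\tfrac34\omega_{ij}\big)+\tfrac34Q(Y).
\end{equation}
For a $\Close$ event, $b'=b$ and $Q(Y)=0$. For $\Open(h)$ and $i\in Y$, we have $b'\le w_{ij}c_h+(1-w_{ij})b$; for intact $j$ this uses Lemma \ref{lem:weights}(c). The events of Case B delete $i$ at total rate $o_{ij}+1-P_i=\delta+E_{ij}$. The total coefficient of $b$ in these bounds on $b'$ is $(1-w_{ij})o_{ij}+1-P_i=\delta-\rho_{ij}$.

It remains to bound the terms $Q(Y)$. The event $\Open(h)$ deletes two distinct copies $i,i'\in S$ together at rate at most $gp_{hi}p_{hi'}$. Let $f_{hi}=w_{ij}p_{hi}$, and name the two copies so that $w_{ij}\le w_{i'j}$. Then
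$$
p_{hi}p_{hi'}\le(1-w_{ij})p_{hi}+\min\{f_{hi},f_{hi'}\}.
$$
By $P_i\le1$ and Lemma \ref{lem:weights}(a), we have $(1-w_{ij})o_{ij}\le(1-w_{ij})(\delta+E_{ij})\le\delta$. So the first term, summed over $h$ and over all pairs, contributes at most $\delta Q_j$ to the rate-weighted sum of $Q(Y)$. For the second term, apply \eqref{eq:centroid} to the sets $\{i\in S:f_{hi}>t\}$ with the point $z_{jh}=0.7j+0.3h$, and integrate over $t\in[0,1]$. This gives
$$
\frac{g^2}2\sum_{i,i'\in S}\min\{f_{hi},f_{hi'}\}\,|i-i'|^2\le g\sum_{i\in S}f_{hi}\,|i-z_{jh}|^2 .
$$

We now add the two cases. The terms of \eqref{eq:inside} other than the last one sum to $A_j-s\Phi_j$. The terms proportional to $\delta$ in Case B sum to $s\delta b-\frac74\delta A_j-\frac32\delta Q_j+\frac34\delta Q_j$. Together these equal $-\frac34(A_j+Q_j)$. Therefore
\begin{align}
\dr\Phi_j\le{}&-\tfrac34(A_j+Q_j)+g^2\sum_{i\in S}\sum_{h\notin S}p_{hi}w_{ij}\big(c_h+\tfrac34|i-z_{jh}|^2\big)\nonumber\\
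&-g\sum_{i\in S}\Big(E_{ij}\big(\tfrac74c_i+\tfrac34\omega_{ij}\big)+\rho_{ij}b\Big)-\frac{g^2}2\sum_{i,h\in S}e_{hi}(c_h-c_i)^+ .\label{eq:one}
\end{align}

\paragraph{Notation for triples.} For a triple $(j,i,h)$ with $i\in S_j$ we abbreviate
$$
x=j-i,\quad u=h-i,\quad e=e_{hi},\quad w=w_{ij},\quad m=\frac{\sum_{j'\in C_i}w_{ij'}(j'-i)}{\sum_{j'\in C_i}w_{ij'}},\quad v=\frac g{s_j}\sum_{i'\in S_j}(i'-j),
$$
and we define $\psi,\varphi,\tau$ as in Lemma \ref{lem:ineq}. The vector $m$ depends only on $i$, and $v$ only on $j$. The quantities $u,e,\psi$ do not depend on $j$. We have
\begin{equation}\label{eq:var}
A_j=\frac{Q_j}{s_j}+s_j|v|^2,\qquad g\sum_{i\in S_j}|x+v|^2=\frac{Q_j}{s_j},\qquad \tfrac12(c_h-c_i)=\tfrac12|u|^2-\ip xu .
\end{equation}

Since $h-j=u-x$ and $z_{jh}-i=0.7x+0.3u$,
\begin{align}
c_h+\tfrac34|i-z_{jh}|^2&=1.3675|x|^2+1.0675|u|^2-1.685\ip xu\nonumber\\
&\le\tfrac74|x|^2+R(\psi)|u|^2-2\psi\ip xu .\label{eq:square}
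\end{align}
Here we used $-2(0.8425-\psi)\ip xu\le0.3825|x|^2+2.62(0.8425-\psi)^2|u|^2$, which holds because $0.3825\cdot2.62>1$.

Substitute \eqref{eq:square} into \eqref{eq:one}. The terms $\frac74|x|^2=\frac74c_i$ combine into $\frac74g\sum_{i\in S_j}\rho_{ij}c_i$. Summed over $j$, these terms and the terms $-g\rho_{ij}b_j$ are at most $n\gamma(\frac74A+Z)$.

\paragraph{Summing over a cluster.} Fix $i$ and $h$. By \eqref{eq:row}, $p_{hi}\sum_{j\in C_i}w=\sum_{j\in T_{hi}}(e+(1-e)w)=\sum_{j\in T_{hi}}\tau$. Hence
$$
p_{hi}\sum_{j\in C_i\setminus T_{hi}}wx=\sum_{j\in T_{hi}}\big(\tau m-(1-e)wx\big).
$$
Using \eqref{eq:row} once more,
\begin{equation}\label{eq:transfer}
p_{hi}\sum_{j\in C_i\setminus T_{hi}}w\big(R(\psi)|u|^2-2\psi\ip xu\big)=\sum_{j\in T_{hi}}\big(eR(\psi)|u|^2+2\psi w(1-e)\ip xu-2\psi\tau\ip mu\big).
\end{equation}
From now on, every triple that occurs has both $i$ and $h$ in $S_j$.

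\paragraph{The terms involving $m$.} Write $-2\psi\tau\ip mu=(\frac32-2\psi)\tau\ip mu-\frac32\tau\ip mu$. We bound the sum of the last terms, for fixed $i$. Decompose $u=m+(x-m)+(h-j)$.

Since $g\sum_{h\in S_j}\tau=ws_j+(1-w)E_{ij}=wP_i-\rho_{ij}$, the definition of $m$ and $\sum_j\rho_{ij}=0$ give
$$
\sum_{j\in C_i}g\sum_{h\in S_j}\tau(x-m)=-\sum_{j\in C_i}\rho_{ij}x .
$$
As $|m|\le\max_{j\in C_i}|x|$, the inner product of this vector with $m$ has absolute value at most $n^2\gamma\sum_{j\in C_i}|x|^2$.

Next, $g\sum_{h\in S_j}\tau(h-j)=ws_jv+V$, where $V=(1-w)g\sum_{h\in S_j}e\,(h-j)$. By Cauchy--Schwarz and Lemma \ref{lem:weights}(a),
$$
|V|^2\le(1-w)^2E_{ij}A_j\le w(1-w)\delta_jA_j .
$$
Hence $\frac32|m||V|\le\frac32s_jw(1-w)|m|^2+\frac38\delta_jA_j/s_j$. Using $\tau-w(1-w)=w^2+(1-w)e$, and summing over $i$, we obtain
\begin{align}
-\tfrac32g^2\sum_j\sum_{i,h\in S_j}\tau\ip mu\le{}&\tfrac32n^2\gamma A+\tfrac38\sum_j\delta_jA_j\nonumber\\
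&-\tfrac32g^2\sum_j\sum_{i,h\in S_j}\Big(\big(w^2+(1-w)e\big)|m|^2+w\ip mv\Big).\label{eq:m}
\end{align}

\paragraph{The terms involving $\omega_{ij}$.} Let $U=g\sum_{h\in S_j}\varphi u$. Since $0\le\varphi\le\sqrt e$, Cauchy--Schwarz gives $E_{ij}\omega_{ij}\ge|U|^2$. Moreover $\frac34|U|^2\ge\ip{x+v}U-\frac13|x+v|^2$. We sum over $i\in S_j$, using \eqref{eq:var} and $\sum_{i,h\in S_j}u=0$:
\begin{equation}\label{eq:omega}
-\tfrac34g\sum_{i\in S_j}E_{ij}\omega_{ij}\le\frac{Q_j}{3s_j}-g^2\sum_{i,h\in S_j}\Big(\varphi\ip xu+(\varphi-\tfrac78)\ip vu\Big).
\end{equation}

\paragraph{Conclusion.} Combining \eqref{eq:one}--\eqref{eq:omega},
$$
\dr\Phi\le4n^2\gamma(A+Z)+\sum_j\Big(-\tfrac34(A_j+Q_j)+\tfrac38\delta_jA_j+\frac{Q_j}{3s_j}+\tfrac34s_j^2|v|^2+g^2\sum_{i,h\in S_j}H\Big).
$$
Increase $\frac38$ to $\frac5{12}$ and substitute $A_j=Q_j/s_j+s_j|v|^2$. The terms outside the inner sum become
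$$
-\tfrac76Q_j-\big(\tfrac34-\tfrac5{12}\delta_j-\tfrac34s_j\big)s_j|v|^2=-\tfrac76Q_j-\tfrac13\delta_js_j|v|^2\le-\tfrac76Q_j .
$$
By Lemma \ref{lem:ineq}, $g^2\sum_{i,h\in S_j}H\le\frac7{12}\cdot2Q_j=\frac76Q_j$. This proves Lemma \ref{lem:drift}.\qed

\subsection{Opening $k+O(1)$ Centers}
\label{sec:pseudo}

We first show that the bias has little effect on the cost. Let $A_0$ be the initial value of $A$.

\begin{lemma}\label{lem:cost}
The expected final value of $\Phi$ is at most $(5/2+\eps)A_0$.
\end{lemma}

\begin{proof}
Using $c(j,h)\le2|u|^2+2|x|^2$, then \eqref{eq:row} and $o_{ij}\le1$, we get
\begin{equation}\label{eq:flow}
g^2\sum_{j\text{ active}}\sum_{i\in S_j}\sum_{h\notin S_j}p_{hi}w_{ij}\,c(j,h)\le4\sum_jQ_j+2A\le6A .
\end{equation}

We bound the sum, over all outcomes and demands, of the unbiased rate times the positive part of the change of $\Phi_j$.
\begin{itemize}
\item A passive demand contributes at most $s_jb_j$.
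\item In Case A, a light $h$ raises $\Phi_j$ by at most $c(j,h)$. A heavy $h$ raises it by at most $g|(X\cap S_j)\setminus\{h\}|\,c(j,h)$, whether or not $j$ turns passive. So Case A contributes at most $A$ in total.
\item In Case B the change is at most $g|Y|b'$. This contributes at most the left side of \eqref{eq:flow}, plus $s_jb_j$ for each active $j$.
\end{itemize}
The sum is thus at most $7A+Z$. With Lemma \ref{lem:drift} and the choice of $\gamma$, this gives $\dr^\beta\Phi\le8\beta(A+Z)$.

Let $\Xi=Z+(1+13N)A$. We claim that $\dr^\beta\Xi\le-(A+Z)$. Every live copy is deleted at rate at least $1$. So $\dr^\beta A\le-A$, and if no $b_j$ ever increased we would have $\dr^\beta Z\le-Z$. A value $b_j$ can increase only by being set to $c(j,h)$ in $\Open(h)$, which adds at most $c(j,h)$ to $Z$. There are two cases.
\begin{itemize}
\item If $h\in S_j$, the same event lowers $NA_j$ by at least $c(j,h)$.
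\item Otherwise $j$ is intact and loses a copy. Since $w_{ij}=1$ for intact demands, \eqref{eq:flow} bounds the rate-weighted total of these increases by $(1+\beta)N\cdot6A\le12NA$.
\end{itemize}
Hence $\dr^\beta(Z+NA)\le-Z+12NA$, and the claim follows.

So $\Phi+8\beta\Xi$ is a supermartingale. Its initial value is at most $(5/2+112N\beta)A_0=(5/2+\eps)A_0$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\zeta=\beta/(8\Lambda)$. Then $\exp(\zeta K)$ is a supermartingale.
\end{lemma}

\begin{proof}
Let $\lambda_{\rm heavy}$ be the total rate of the heavy events. The event $\Open(h)$ deletes expected mass at least $\theta_h\mu_h$. Since $\sum_h\mu_h=\sum_iP_i$,
$$
\dr K\le\lambda_{\rm heavy}+\sum_hg(1-\mu_h)-\sum_ig(1-P_i)=\lambda_{\rm heavy}.
$$
Let $B$ be the sum over all outcomes of the unbiased rate times $(-\Delta K)^+$, where $\Delta K$ is the change of $K$. Dependent rounding guarantees that $|\Delta K|\le\Lambda$ always, and that $\Delta K\le2-\Lambda_0=-2/\beta$ in a heavy event. Thus $\lambda_{\rm heavy}\le\beta B/2$, and $\dr^\beta K=\dr K-\beta B\le-\beta B/2$.

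The sum of the biased rates times $|\Delta K|$ equals $\dr K+(2+\beta)B\le4B$. Since $\exp(\zeta\Delta K)-1\le\zeta\Delta K+\zeta^2\Lambda|\Delta K|$, we conclude that
$$
\dr^\beta\exp(\zeta K)\le\exp(\zeta K)\,\zeta B\,(-\beta/2+4\zeta\Lambda)=0.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:pseudo}]
Initially $K\le k+c_0$, and at the end $K=|O|$. By Lemma \ref{lem:count}, the probability that $|O|>k+c_0+\zeta^{-1}\ln(8/\eps)$ is at most $\eps/8$.

In each iteration the total rate is at least $g|\cL|$. By Lemma \ref{lem:weights}(c), the failing events have biased rate at most $2n\gamma|\cL|$. So the run fails with probability at most $2nN\gamma L_0\le\eps/8$.

By Lemma \ref{lem:cost} and Markov's inequality, the final potential is at most $(1+\eps)(5/2+\eps)A_0$ with probability at least $\eps/2$. Thus with probability at least $\eps/4$ the algorithm returns $k+O_\eps(1)$ centers of at most this cost. By Theorem \ref{thr:grid}, $A_0$ is at most $1+\eps$ times the LP value. We repeat the algorithm, keep the cheapest output that meets the bound on the number of centers, and rescale $\eps$.
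\end{proof}

\subsection{From $k+O(1)$ Centers to $k$-Means}
\label{sec:kMeans}

We remove the extra centers by the dichotomy between stable and unstable instances, as in \cite{CCG25,CCG26,ACC26}. The surplus is constant, so Theorem \ref{thr:stable} suffices.

\begin{proof}[Proof of Theorem \ref{thr:main}]
Let $c_\eps\ge1$ be the integer constant of Theorem \ref{thr:pseudo}. Let $k_0=\max\{1,k-c_\eps\}$, and choose a constant $\alpha>0$ with $(1+\alpha)^{c_\eps}\le1+\eps$. We compute the following solutions and return the cheapest one that has at most $k$ centers.
\begin{itemize}
\item For each $k'\in(k_0,k]$, run the algorithm of Theorem \ref{thr:stable} with $k'$ centers, stopping it at its time bound.
\item If $k_0>1$, run the algorithm of Theorem \ref{thr:pseudo} with budget $k_0$ and the set $\cF$ of \cite{DKKR03}. If $k_0=1$, take the centroid of $\cD$.
\end{itemize}

Suppose that some $k'\in(k_0,k]$ satisfies $OPT_{k'-1}>(1+\alpha)OPT_{k'}$, and take the largest such $k'$. Then $OPT_{k'}\le(1+\eps)OPT_k$, so the first item gives cost at most $(1+\eps)^2OPT_k$.

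Otherwise $OPT_{k_0}\le(1+\eps)OPT_k$. The second item then gives at most $k$ centers of cost at most $(5/2+\eps)(1+\eps)^2OPT_k$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Proof of the Geometric Inequality}
\label{sec:ineq}

In this section we prove Lemma \ref{lem:ineq}. Let $r=\sqrt e$. We bound the two lines in the definition of $H$ separately.

\paragraph{The first line.} Let $\sigma=2(1-r^2)\psi-r$. We claim that $-e\le\sigma\le0$. The lower bound follows from $\psi\ge r/2$. The upper bound is clear for $r\le0.435$ and for $r=1$. For the other values of $r$,
$$
\psi\le1.5r-0.435\le1.5r-\frac{\sqrt3}4\le\frac r{2(1-r^2)},
$$
because the third expression is the tangent at $r=1/\sqrt3$ to the fourth, which is convex on $[0,1)$.

The coefficient of $\ip xu$ in $H$ is $z=w\sigma-(1-w)e$, which lies in $[-e,0]$. Therefore
$$
-e\big(\tfrac12|u|^2-\ip xu\big)^+\le z\big(\tfrac12|u|^2-\ip xu\big),
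$$
and the first line is at most $(eR(\psi)+z/2)|u|^2$.

\paragraph{The second line.} Let $\nu=\frac34-\psi$, $f=\frac12(\varphi-\frac78)$ and $q=v+wm$. The second line equals
$$
\Big[-2f\ip qu-\tfrac34|q|^2\Big]+\Big[2(\nu+f)\ip{wm}u-\tfrac34|wm|^2\Big]+(1-w)e\Big[2\nu\ip mu-\tfrac32|m|^2\Big].
$$
Completing the three squares bounds this by $\big(\frac43f^2+\frac43(\nu+f)^2+\frac23(1-w)e\nu^2\big)|u|^2$. The first two terms in the parentheses sum to
$$
\Omega(\varphi):=\tfrac23\Big(\big(\tfrac34-\psi\big)^2+\big(\varphi-\psi-\tfrac18\big)^2\Big).
$$

\paragraph{Reduction to one variable.} The resulting coefficient of $|u|^2$ is convex in $w$, since $z$ and $\varphi$ are affine in $w$. So it is at most the larger of its values at $w=1$ and $w=0$. These are
\begin{align*}
h_1(r)&=r^2R(\psi)+(1-r^2)\psi-\tfrac r2+\Omega(r),\\
h_0(r)&=r^2\Big(R(\psi)-\tfrac12+\tfrac23\big(\tfrac34-\psi\big)^2\Big)+\Omega(r^2).
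\end{align*}
On each of the three intervals that define $\psi$, both functions are polynomials of degree at most $4$ with rational coefficients. On an interval $[a,b]$, such a polynomial $h$ is a convex combination of its Bernstein coefficients
\begin{gather*}
B_0=h(a),\qquad B_1=h(a)+\tfrac{b-a}4h'(a),\qquad B_2=2B_1-B_0+\tfrac{(b-a)^2}{12}h''(a),\\
B_3=h(b)-\tfrac{b-a}4h'(b),\qquad B_4=h(b).
\end{gather*}
To ease checking, we list the coefficients of the six polynomials to six decimals.
\begin{center}
\begin{tabular}{cc|rrrrr}
interval&&$1$&$r$&$r^2$&$r^3$&$r^4$\\\hline
$[0,0.435]$&$h_1$&$0.385417$&$-0.583333$&$3.260526$&$-2.707350$&$0.655000$\\
&$h_0$&$0.385417$&$-0.416667$&$2.968859$&$-3.374017$&$1.488333$\\\hline
$[0.435,0.82]$&$h_1$&$0.565217$&$-1.576667$&$7.445023$&$-11.541150$&$5.895000$\\
&$h_0$&$1.000217$&$-2.990000$&$9.192840$&$-14.411150$&$8.061667$\\\hline
$[0.82,1]$&$h_1$&$1.360617$&$-1.726667$&$0.945078$&$0$&$0$\\
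&$h_0$&$0.565617$&$0$&$-0.651905$&$0$&$0.666667$
\end{tabular}
\end{center}
Their Bernstein coefficients, rounded up, are as follows.
\begin{center}
\begin{tabular}{cc|ccccc}
interval&&$B_0$&$B_1$&$B_2$&$B_3$&$B_4$\\\hline
$[0,0.435]$&$h_1$&0.386&0.322&0.362&0.448&0.550\\
&$h_0$&0.386&0.341&0.389&0.461&0.542\\\hline
$[0.435,0.82]$&$h_1$&0.550&0.578&0.583&0.547&0.581\\
&$h_0$&0.542&0.492&0.431&0.353&0.429\\\hline
$[0.82,1]$&$h_1$&0.581&0.573&0.570&0.572&0.580\\
&$h_0$&0.429&0.447&0.476&0.520&0.581
\end{tabular}
\end{center}
Every entry is at most $0.583<7/12$. This proves Lemma \ref{lem:ineq}.\qed

\begin{thebibliography}{99}\small

\bibitem{ANSW20} S.~Ahmadian, A.~Norouzi-Fard, O.~Svensson, and J.~Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. \emph{SIAM J. Comput.}, 49(4), 2020.

\bibitem{ACC26} A.~Anand, M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, A.~Sharma, and E.~van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

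\bibitem{ABS10} P.~Awasthi, A.~Blum, and O.~Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. In \emph{FOCS}, 2010.

\bibitem{ACKS15} P.~Awasthi, M.~Charikar, R.~Krishnaswamy, and A.~K. Sinop. The hardness of approximation of Euclidean $k$-means. In \emph{SoCG}, 2015.

\bibitem{BGH26a} J.~Byrka, Y.~Guo, Y.~Hu, S.~Li, C.~Wan, and Z.~Wang. $k$-Clustering via iterative randomized rounding. In \emph{FOCS}, 2026. arXiv:2604.06046.

\bibitem{BGH26b} J.~Byrka, Y.~Guo, Y.~S. Hu, S.~Li, Y.~Shin, P.~Vajanopath, C.~Wan, and Z.~Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

\bibitem{CCG25} M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, and E.~van Wijland. An improved greedy approximation for (metric) $k$-means. In \emph{FOCS}, 2025. arXiv:2605.29165.

\bibitem{CCG26} M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, and E.~van Wijland. A $(4+\eps)$-approximation for Euclidean $k$-means via non-monotone dual-fitting. In \emph{STOC}, 2026.

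\bibitem{CEMN22} V.~Cohen-Addad, H.~Esfandiari, V.~Mirrokni, and S.~Narayanan. Improved approximations for Euclidean $k$-means and $k$-median, via nested quasi-independent sets. In \emph{STOC}, 2022.

\bibitem{DKKR03} W.~Fernandez de la Vega, M.~Karpinski, C.~Kenyon, and Y.~Rabani. Approximation schemes for clustering problems. In \emph{STOC}, 2003.

\bibitem{GORSV22} F.~Grandoni, R.~Ostrovsky, Y.~Rabani, L.~J. Schulman, and R.~Venkat. A refined approximation for Euclidean $k$-means. \emph{Inf. Process. Lett.}, 176, 2022.

\bibitem{KMNPSW04} T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.}, 28, 2004.

\bibitem{OAI26} OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

\bibitem{S01} A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. In \emph{FOCS}, 2001.

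\end{thebibliography}

\end{document}
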